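# Bounds on the probability an individual benefits from treatment at every threshold for the price of one

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-sample guarantees for the plug-in Makarov bounds on the probability an individual benefits from treatment (PIBT) hold simultaneously over all thresholds that could define a benefit. Their familiar $O(n\log n)$ cost, however, is for one threshold. We ask what the whole band costs. For some data sets the cost is at least quadratic, because an estimated bound can have $n^2/8$ jumps. We show that random treatment assignment alone removes this obstacle. For arbitrary fixed potential outcomes, under independent assignment or complete randomization with overlap, the bounds have $O(n)$ jumps in expectation. A deterministic algorithm finds all of them exactly in $O(n\log n)$ expected time. When $S$ separately randomized strata are pooled, the cost is $O(Sn\log n)$. Up to logarithms, the factor $S$ is necessary for algorithms that accept any monotone definition of benefit. As applications, regression-based bounds for every individual in a study, and each bootstrap replicate of the whole band, have the same order of cost as one sort.

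## 1 Introduction

### 1.1 Motivation

Let $Y_i(0)$ and $Y_i(1)$ be the potential outcomes of unit $i=1,\dots,n$. Let $W_i\in\{0,1\}$ be its treatment, and let $n_w$ count the units with $W_i=w$.

**Definition 1 (PIBT).** A *contrast* is a real function $g(y_1,y_0)$ that is nondecreasing in $y_1$ and nonincreasing in $y_0$. The probability an individual benefits from treatment at threshold $\delta$ is
$$\theta(\delta):=\mathrm{pr}\left[g\{Y_i(1),Y_i(0)\}>\delta\right].$$

The main example is the difference $y_1-y_0$. The ratio of positive outcomes is another.

PIBT is not identified, but it lies between the bounds of Makarov (1982). Ruiz and Madrid Padilla (2022) study plug-in estimators of these bounds and stress two virtues. Their margin of error holds for all $\delta$ at once, so the threshold may be chosen after seeing the data. The estimators also take only $O(n\log n)$ operations (their Remark 1).

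These two statements concern different objects. The operation count is for a single $\delta$. An analyst who wants to choose $\delta$ needs the entire curve, and any of the $n_0n_1$ contrasts between a treated and a control outcome could be one of its jumps. The regression-residual estimator of the same paper needs the curve even when $\delta$ is fixed, because each individual reads it at a different point.

We therefore ask whether the exact curve can be had for the price of one threshold. The answer depends on how treatment was assigned.

### 1.2 Overview of our contributions

Proposition 1 gives a positive answer under independent assignment and under complete randomization. The potential outcomes may be chosen adversarially, with any ties and any dependence between the two arms. The only randomness is the assignment.

The result rests on Proposition 2, which bounds how many pairs of a treated and a control outcome nearly attain the Makarov bound. That bound has no logarithmic factor.

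Proposition 3 gives the limits. The guarantee cannot hold for every data set, and its order cannot beat sorting. For algorithms that accept any contrast, the cost of pooling $S$ strata is $Sn$ up to logarithms. It thus runs from nearly linear under complete randomization to nearly quadratic under matched pairs.

Section 3 gives two applications. All proofs are in the appendices.

#### 1.2.1 Existing work: computing bounds on the distribution of individual treatment effects

Fan and Park (2010) study the plug-in estimators, and Zhang and Richardson (2024) sharpen the bounds for discrete outcomes. Fava (2024) adds covariates at a fixed threshold. Du and Li (2026) give design-based bands that are simultaneous over quantiles.

The classical numerical method is that of Williamson and Downs (1990). It retains $M$ quantiles of each distribution and takes order $M^2$ operations for an error of order $1/M$. A slightly widened band is therefore cheap, while the exact band takes quadratic time by this method.

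With equal arms and weights, the exact computation is a $(\max,+)$-convolution. This is a central problem of fine-grained complexity (Cygan et al., 2019), for which we know of no near-linear algorithm. With general weights it is a Pareto sum. Funke et al. (2024) compute Pareto sums in time $O(n^2\log n)$, or $O(n\log n+nk)$ for output size $k$. They also show that a linear output size does not make the problem easier than convolution. Gokaj et al. (2026) study approximations.

Much faster convolution is possible for structured inputs. Examples are monotone integer sequences with entries $O(n)$, in time $\tilde O(n^{3/2})$ (Chi et al., 2022; see also Jin et al., 2026), and nearly convex integer sequences (Bringmann and Cassis, 2023). Bussieck et al. (1994) obtain $O(n\log n)$ expected time when the entries are in random order. Order statistics of arbitrary outcomes have none of these structures. Probabilistic bounds on Pareto sets, such as that of Beier and Vöcking (2004), use input numbers drawn from densities. Here no number is perturbed.

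Our algorithm is a coarse-to-fine branch and bound, and it is standard to analyze such algorithms by counting near-optimal points. The closest probabilistic result that we know is due to Grill et al. (2018). For Brownian motion without drift, they show that the expected fraction of grid points within $h$ of the maximum is $O(h^2)$, by splitting the path into meanders. Proposition 2 has the same quadratic form. It allows arbitrary drift, covers all thresholds together, and handles the dependence that arises because a unit leaving one arm enters the other.

### 1.3 Assumptions

**Assumption 1 (Fixed potential outcomes).** We have $n\ge2$. The $Y_i(w)$ are arbitrary fixed real numbers, and we observe $Y_i=Y_i(W_i)$.

**Assumption 2 (Design).** The propensities $e_i:=\mathrm{pr}(W_i=1)$ are known and lie in $[\rho,1-\rho]$ for some $0<\rho\le 1/2$. One of the following holds.

- (a) The $W_i$ are independent. In this case we put $S:=1$.
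- (b) The units form $S$ fixed strata. Independently in each stratum, a uniformly random subset of fixed size is treated.

Complete randomization is case (b) with $S=1$, and matched pairs have $S=n/2$. An independent and identically distributed sample that satisfies strong ignorability with known propensity scores falls under (a), once we condition on covariates and potential outcomes.

**Assumption 3 (Cost).** An arithmetic operation, a comparison, a memory access and an evaluation of $g$ each take unit time.

Throughout, $C$ and $c$ denote positive absolute constants.

## 2 PIBT bounds at all thresholds

### 2.1 Overview

The estimated bounds are step functions of $\delta$. To *compute* one is to list its jumps in order, with its values between them. Any threshold can then be looked up in $O(\log n)$ time. We recast this task as a search in a grid, give the algorithm, and then state its cost.

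### 2.2 The bound estimators and an algorithm for them

Put $K:=1/\rho$. The weights $\omega_{i1}:=1/e_i$ and $\omega_{i0}:=1/(1-e_i)$ lie in $[1,K]$. Define
$$\hat F_w(y):=\frac1n\sum_{i=1}^n\omega_{iw}\,1\{W_i=w,\ Y_i\le y\}.$$
Under complete randomization these are the ordinary empirical distribution functions. The lower bound estimator is
$$\hat\theta^L(\delta):=\sup\left\{\hat F_0(y_0)-\hat F_1(y_1-):\ g(y_1,y_0)>\delta\right\}.\tag{1}$$
We allow $y_0=-\infty$ and $y_1=+\infty$, and set $g=+\infty$ in either case. For the difference contrast, (1) equals $\sup_y\{\hat F_0(y)-\hat F_1(y+\delta)\}$, the estimator of Ruiz and Madrid Padilla (2022).

The upper bound $\hat\theta^U(\delta)$ is one minus (1), evaluated with the arms exchanged and with $g$ and $\delta$ negated. Our assumptions are symmetric under this exchange, so we treat only $\hat\theta^L$.

Sort the control outcomes as $a_1\le\dots\le a_{n_0}$ and the treated outcomes as $b_1\le\dots\le b_{n_1}$, breaking ties by unit label. Put $a_0=-\infty$ and $b_{n_1+1}=+\infty$. Let $A_j$ be the total weight of the first $j$ controls, and $B_k$ that of the first $k$ treated units.

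A *cell* is a pair $p=(j,k)$ with $0\le j\le n_0$ and $0\le k\le n_1$. Its contrast and its *score* are
$$d(p):=g(b_{k+1},a_j),\qquad s(p):=A_j-B_k.$$
Order the cells lexicographically by $(d(p),-j,k)$, and write $\succ$ for this order. Lowering $j$ or raising $k$ moves a cell up in $\succ$ and lowers its score. The *deficit* of a cell is
$$D(p):=\max\{s(q):q\succeq p\}-s(p).$$
Lemma 1 in Appendix A shows that
$$n\hat\theta^L(\delta)=\max\{s(p):d(p)>\delta\},\tag{2}$$
and that only cells of deficit zero matter in this maximum.

For $\ell$ a power of two, a *box of side $\ell$* is a nonempty set consisting of all cells with given values of $\lfloor j/\ell\rfloor$ and $\lfloor k/\ell\rfloor$. The *corner* $p_Q=(j,k)$ of a box $Q$ is its cell with the smallest $j$ and the largest $k$. The *height* of $Q$ is
$$z(Q):=\lfloor A_j/(2K\ell)\rfloor-\lfloor B_k/(2K\ell)\rfloor .$$

**Algorithm 1.** Let $\ell$ be the smallest power of two exceeding $n$. Begin with a list holding the single box of side $\ell$.

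1. Mark each listed box $Q$ for which some listed box $Q'$ has $p_{Q'}\succ p_Q$ and $z(Q')\ge z(Q)+3$. Delete the marked boxes.
2. If $\ell>1$, split the remaining boxes into boxes of side $\ell/2$, halve $\ell$, and return to step 1.
3. Sort the remaining cells downward by $\succ$. Read off (2) from the running maximum of their scores.

### 2.3 The main result

**Proposition 1 (All thresholds for the price of one).** *Algorithm 1 computes $\hat\theta^L$ exactly on every data set. Under Assumptions 1–3, for every contrast,*
$$\mathbb E(\text{number of jumps of }\hat\theta^L)\le C\rho^{-7}Sn,\qquad \mathbb E(\text{running time})\le C\rho^{-7}Sn\log n .$$
*In particular, at fixed overlap $\rho$, these are $O(n)$ and $O(n\log n)$ under independent assignment or complete randomization.*

The reason is that few cells have a small deficit.

**Proposition 2 (Few cells are nearly optimal).** *Under Assumptions 1 and 2, for every contrast and every $h\ge1/\rho$,*
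$$\mathbb E\,\#\{p:D(p)\le h\}\le C\rho^{-5}Sn\,h^2 .$$

A surviving box of side $\ell$ accounts for $\ell^2$ cells of deficit $O(K\ell)$. The factor $h^2$ therefore cancels, and at fixed overlap only $O(Sn)$ boxes survive each round in expectation.

**Remark 1 (Sub-groups).** Suppose bounds are wanted separately in fixed disjoint sub-groups, each assigned independently or by complete randomization. Applying Proposition 1 in each gives total expected time $C\rho^{-7}n\log n$, however many sub-groups there are. The factor $S$ arises only when strata are pooled into one pair of distribution functions.

### 2.4 The limits of Proposition 1

**Proposition 3 (Lower bounds).**

***Case 1 (Sorting).*** *For the difference contrast under complete randomization, computing $\hat\theta^L$ is at least as hard as sorting $n_1$ numbers.*

***Case 2 (A fixed data set).*** *For every $m\ge1$ there is a data set with $n_0=m$ and $n_1=m+1$ for which $\hat\theta^L$ has at least $n^2/8$ jumps. This holds for the difference contrast and the ordinary empirical distribution functions.*

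***Case 3 (Many strata).*** *Take $S$ strata of equal even size, each half treated, and suppose that*
$$M:=\left\lfloor (nS/\log n)^{1/2}/13\right\rfloor\ge1.$$

*(i) Consider any algorithm that accesses $g$ by evaluation and is correct for every contrast. There are potential outcomes and a contrast on which it makes at least $M^2/2$ evaluations, with probability at least $1-2/n$.*

*(ii) Given real sequences $\alpha$ and $\beta$ of length $M$, one can build potential outcomes in time $O(n)$ with the following property. With probability at least $1-2/n$, the convolution $\max_{x+j=t}(\beta_x+\alpha_j)$, for $t=2,\dots,M+1$, can be read off from $\hat\theta^L$ for the difference contrast.*

The data set in Case 2 simply has equally spaced outcomes in each arm. By Proposition 1, no choice of potential outcomes makes such a data set likely under complete randomization.

## 3 Application: Bounds for every individual and for every resample

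**Corollary 1 (Two independent samples).** *Let the two arms be independent random samples of fixed sizes from any two distributions, with $n_1/n\in[\rho,1-\rho]$. Use the ordinary empirical distribution functions. Then the conclusions of Proposition 1 hold with $S=1$.*

### 3.1 Individual bounds from regression residuals

Ruiz and Madrid Padilla (2022, Appendix C) fit regressions $\hat\mu_0$ and $\hat\mu_1$ on one fold of an independent and identically distributed sample. They estimate the law of $Y_i(w)$ given $X_i=x$ by adding $\hat\mu_w(x)$ to the arm-$w$ residuals of a second fold. For the difference contrast, a change of variable in (1) gives
$$\hat\theta^L(\delta,x)=\hat\theta^L_{\rm res}\{\delta-\hat\mu_1(x)+\hat\mu_0(x)\},$$
where $\hat\theta^L_{\rm res}$ is computed from the residuals.

Given the first fold and the treatments, the residuals form two independent random samples. Corollary 1 applies whenever the treated fraction of the second fold lies in $[\rho,1-\rho]$. Once fitted values are available, exact bounds for all $n$ individuals take $O(n\log n)$ expected time in total. Evaluating the supremum separately for each individual takes quadratic time.

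### 3.2 Bootstrap replicates

Resampling each arm with replacement produces two independent random samples. Hence, for *every* observed data set with $n_1/n\in[\rho,1-\rho]$, a bootstrap replicate of the whole band takes $O(n\log n)$ expected time. This includes the data set in Case 2 of Proposition 3, whose own band has quadratic size.

## 4 Discussion

Random assignment is what justifies the plug-in bounds statistically, and it is also enough to make them cheap to compute. Fine stratification can remove the fluctuations on which this depends.

Our results concern orders of growth. The constant from the proof is very large, the power of $\rho$ is not optimized, and we report no timings. Estimated propensity scores and self-normalized weights are not covered. For many strata, the lower bound is unconditional only for algorithms that accept arbitrary contrasts; for the difference contrast it is a reduction from convolution. We do not know whether the factor $S$ is needed in the bound on the number of jumps.

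## A The Makarov bounds on a grid

### A.1 Formal statement

**Lemma 1.** *Equation (2) holds, and every cell attaining its maximum has deficit zero.*

*Proof.* In (1), lower $y_0$ to the nearest $a_j$ and raise $y_1$ to the nearest $b_{k+1}$. This leaves the objective unchanged and does not decrease $g$. Also
$$s(j,k)\le n\{\hat F_0(a_j)-\hat F_1(b_{k+1}-)\},$$
with equality when $j$ is the last index of its tied group and $k+1$ is the first of its tied group. This proves (2).

If $d(p)>\delta$ and $q\succeq p$, then $d(q)>\delta$. So a maximizer has deficit zero. ∎

### A.2 The grid of all potential outcomes

The observed grid depends on the assignment, so we embed it in a fixed one. Let the *row* $r_i$ be the rank of $Y_i(0)$ among all $n$ units. Let the *column* $c_i$ be the rank of $Y_i(1)$. Ties are again broken by label. Write $y^0_u$ and $y^1_v$ for the sorted potential outcomes, with $y^0_0=-\infty$ and $y^1_{n+1}=+\infty$.

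The *full grid* consists of the cells $(u,v)\in\{0,\dots,n\}\times\{1,\dots,n+1\}$. Order them lexicographically by $(g(y^1_v,y^0_u),-u,v)$. This order, again written $\succ$, is not random. With $\xi_i:=1-W_i$, define
$$s(u,v):=\sum_{r_i\le u}\omega_{i0}\,\xi_i-\sum_{c_i<v}\omega_{i1}(1-\xi_i).$$
The coefficient of $\xi_i$ in $s(u,v)$ is
$$\phi_i(u,v):=\omega_{i0}1\{r_i\le u\}+\omega_{i1}1\{c_i<v\}.\tag{3}$$

Call a row *observed* if it is $0$ or belongs to a control unit. Call a column *observed* if it is $n+1$ or belongs to a treated unit. The cells with observed row and column form the grid of Section 2.2, with the same scores and the same order.

From any cell, lower $u$ to the nearest observed row and raise $v$ to the nearest observed column. This preserves the score and does not move the cell down in $\succ$. Hence each cell of the observed grid has the same deficit in both grids.

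## B Proofs of the main theoretical results

### B.1 Overview

The main step is Lemma 3. Changing a few assignments turns a nearly optimal cell into one that beats its distant competitors, and Lemma 2 shows that such cells are always scarce. The change can fail. The contribution of failures is bounded by a small multiple of the quantity being estimated, and is absorbed as in a good-$\lambda$ argument. Lemma 4 transfers the result to stratified designs.

We use four standard inequalities.

- **Chernoff.** A binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $\exp(-\mu/8)$. It is at least $2\mu$ with probability at most $\exp(-\mu/3)$.
- **Bernstein.** A sum of independent centered variables, each bounded in absolute value by $b$ and with total variance $V$, exceeds $x>0$ with probability at most $\exp\{-x^2/(2V+2bx/3)\}$.
- **Doob.** The largest absolute partial sum of such variables has $L^4$ norm at most $4/3$ times that of the full sum.
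- **Hoeffding (1963).** A hypergeometric variable with at most $b$ draws differs from its mean by more than $x$ with probability at most $2\exp(-2x^2/b)$.

### B.2 Some key lemmas

In this subsection the weights are any fixed numbers in $[1,K]$, and need not be related to the propensities. Fix a rectangle $\mathcal R$ in the full grid, meaning a product of an interval of rows and an interval of columns. Let $L$ be its number of rows plus its number of columns. For $p\in\mathcal R$, put
$$D_{\mathcal R}(p):=\max\{s(q):q\in\mathcal R,\ q\succeq p\}-s(p).$$

Fix an integer $H\ge1$. Call $p=(u,v)$ *interior* if $2H\le u\le n-2H$. To each interior cell we attach disjoint sets of units $I^-$ and $I^+$, and an integer $u^-<u$. None of these depends on the assignment. Consider the $2H$ units with rows in $(u,u+2H]$, of which at most one has column $v$.

- **Type 1: at least $H$ of them have $c_i>v$.** Let $I^+$ be $H$ such units. Let $I^-$ be $H$ units with rows in $(u-2H,u]$ and $c_i\ne v$. Put $u^-:=u-2H$.
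- **Type 2: otherwise.** Then at least $H$ of them have $c_i<v$, and we let $I^+$ be $H$ such units. Among the units with $r_i\le u$ and $c_i<v$, let $I^-$ be the $H$ with the largest rows, and put $u^-:=\min_{i\in I^-}r_i-1$. If there are fewer than $H$ such units, put $I^-:=\emptyset$ and $u^-:=-1$.

Neither set contains the unit in column $v$.

A cell $(u',v')$ is *remote above* $p$ if $u'\ge u+2H$ and $v'\ge v$. It is *remote below* $p$ if $u'\le u^-$ and $v'\le v$. An interior cell $p\in\mathcal R$ is *isolated* if its column is observed and
$$s(q)\le s(p)-1\quad\text{for every remote }q\in\mathcal R\text{ with }q\succeq p .$$

**Lemma 2 (Isolated cells are scarce).** *For every assignment, $\mathcal R$ has at most $6KHL$ isolated cells.*

*Proof.* The scores in $\mathcal R$ lie in an interval of length $K(L-2)$, so $\lfloor s\rfloor$ takes at most $KL$ values. Fix one value. Let $\Lambda$ be the set of cells of $\mathcal R$ that have this value and an observed column. It suffices to show that $\Lambda$ has at most $6H$ isolated cells.

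If $u\le u'$, $v'<v$ and column $v'$ is observed, then $s(u',v')\ge s(u,v)+1$. So $\Lambda$ has at most one cell per row, and its columns are nondecreasing in its rows.

Let $q^*=(u^*,v^*)$ be the $\succ$-largest cell of $\Lambda$, and let $p=(u,v)\in\Lambda$ be isolated. Since $s(q^*)>s(p)-1$, the cell $q^*$ is not remote from $p$. By the monotonicity just shown,
$$u^-(p)<u^*<u+2H.\tag{4}$$
Fewer than $4H$ cells of $\Lambda$ have $|u-u^*|<2H$. By (4), every other isolated cell of $\Lambda$ has $u\ge u^*+2H$ and is of type 2.

Suppose two of these, $p=(u,v)$ and $p'=(u',v')$, have $u'\ge u+2H$. The $H$ units of $I^+(p)$ have rows in $(u,u']$ and columns below $v\le v'$. Hence $u^-(p')\ge u>u^*$, which contradicts (4) for $p'$. These remaining cells therefore occupy at most $2H$ rows. ∎

**Lemma 3 (Nearly optimal cells under independent assignment).** *Let the $\xi_i$ be independent, with $\pi_i:=\mathrm{pr}(\xi_i=1)\in[\rho,1-\rho]$. Let $O_p$ be the event that the column of $p$ is observed, and put*
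$$f_p(x):=\mathrm{pr}\{O_p,\ D_{\mathcal R}(p)\le x\},\qquad \mathcal N(x):=\sum_{p\in\mathcal R}f_p(x).$$
*Then $\mathcal N(h)\le CK^4\rho^{-1}Lh^2$ for all $h\ge K$.*

*Proof.* With the weights held fixed, $\mathcal N(h)$ is affine in each $\pi_i$. We may therefore assume that every $\pi_i$ is $\rho$ or $1-\rho$. Each $\xi_i$ then has variance $\nu:=\rho(1-\rho)\in[\rho/2,\rho]$.

Let $\lambda:=C_0K$, where $C_0\ge3200$ is an absolute constant chosen in Step 4. Define
$$\Phi:=\sup_{x\ge\lambda}\mathcal N(x)/x^2,$$
which is finite because $\mathcal R$ is finite. Fix $h\ge\lambda$ and take $H:=\lceil\lambda K^2h^2/\rho\rceil$. Then
$$\lambda K^2h^2\le\rho H\le2\lambda K^2h^2.\tag{5}$$
In Steps 1–3, fix an interior $p\in\mathcal R$ and write $I:=I^-\cup I^+$.

**Step 1: changing a few assignments.** Call $I^+$ the *major* set in type 1, and $I^-$ the major set in type 2. Call the other set *minor*. The minor set always has $H$ units.

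Define $t_i$ to be positive on $I^-$ and negative on $I^+$, with
$$|t_i|=20Kh/H\ \text{ on the major set},\qquad |t_i|=4h/H\ \text{ on the minor set}.$$
By (5), $|t_i|\le\rho/\lambda$.

Form $\xi'$ from $\xi$ by changing the units of $I$ independently. For $i\in I^-$, change a $0$ to a $1$ with probability $t_i/(1-\pi_i)$. For $i\in I^+$, change a $1$ to a $0$ with probability $|t_i|/\pi_i$. Unit $i$ is then changed with overall probability $|t_i|$.

The likelihood ratio of the law of $\xi'$ to the law of $\xi$ satisfies
$$\mathcal L(\xi')=\prod_{i\in I}\left\{1+\frac{t_i(\xi_i'-\pi_i)}{\nu}\right\}\le\exp(Z),\qquad Z:=\sum_{i\in I}\frac{t_i(\xi'_i-\pi_i)}{\nu}.$$
By (5),
$$\mathbb EZ=\sum_{i\in I}t_i^2/\nu\le1600/\lambda\le1/2.$$
Since $\mathrm{var}(\xi_i')\le\nu+|t_i|\le2\nu$, we have $\mathrm{var}(Z)\le3200/\lambda$. The centered summands of $Z$ are bounded by $2/\lambda$. Bernstein's inequality gives $\mathrm{pr}\{\mathcal L(\xi')>3\}\le\mathrm{pr}(Z>1)\le\exp(-c\lambda)$.

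Let $\mathcal B$ be the event that at least one of the following occurs:

- $\mathcal L(\xi')>3$;
- the number of changes in the minor set lies outside $[2h,8h]$;
- the major set is nonempty and has fewer than $10Kh$ changes.

Chernoff's inequalities and $h\ge\lambda$ give
$$\mathrm{pr}(\mathcal B)\le\eta:=4\exp(-c\lambda),$$
where $c$ does not depend on $C_0$.

**Step 2: outside $\mathcal B$, the cell becomes isolated.** Let $k^-$ and $k^+$ count the changes in $I^-$ and $I^+$. We use (3) to bound the resulting change in $s(q)-s(p)$.

If $q$ is remote above $p$, the change is at most $-k^++Kk^-$. In type 2 the second term is absent, because $\phi_i(q)=\phi_i(p)$ for all $i\in I^-$.

If $q$ is remote below $p$, the change is at most $-k^-+Kk^+$. In type 1 the second term is absent, because $\phi_i(q)=\phi_i(p)=0$ for all $i\in I^+$. No such $q$ exists when $I^-$ is empty.

Outside $\mathcal B$, the change is thus at most $\max(-2h,\,-10Kh+8Kh)=-2h$ in every case. The unit in the column of $p$ is untouched. So, outside $\mathcal B$, if $O_p$ and $D_{\mathcal R}(p)\le h$ hold under $\xi$, then $p$ is isolated under $\xi'$. It follows that
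$$\begin{aligned}\mathrm{pr}\{O_p,\ D_{\mathcal R}(p)\le h,\ \mathcal B^c\}&\le\mathrm{pr}\{p\text{ is isolated under }\xi',\ \mathcal L(\xi')\le3\}\\&\le3\,\mathrm{pr}(p\text{ is isolated under }\xi).\end{aligned}\tag{6}$$

**Step 3: the contribution of $\mathcal B$.** Put
$$\psi(q):=\sum_{i\in I}(\xi_i-\pi_i)\phi_i(q),\qquad G:=\max_q|\psi(q)-\psi(p)|.$$
By (3), $\psi(q)$ is a partial sum in row order plus a partial sum in column order. Each of these two sequences has independent centered terms bounded by $K$, with total variance $V\le2\rho HK^2$. Each full sum has fourth moment at most $3V^2+K^2V\le14K^4(\rho H)^2$. Doob's inequality and the triangle inequality give
$$\|G\|_4\le4\cdot\tfrac43\cdot14^{1/4}K(\rho H)^{1/2}\le11K(\rho H)^{1/2}.$$
Put $\gamma:=22K(\rho H)^{1/2}$, so that $\gamma\ge h$. Markov's inequality gives
$$\mathrm{pr}(G>x\gamma)\le x^{-4}/16\qquad(x>0).\tag{7}$$

Define $\bar D$ as $D_{\mathcal R}(p)$ was defined, with $s-\psi$ in place of $s$. Then $|\bar D-D_{\mathcal R}(p)|\le G$. The pair $(O_p,\bar D)$ depends only on units outside $I$, so it is independent of $(\mathcal B,G)$.

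Write $\bar f(x):=\mathrm{pr}(O_p,\bar D\le x)$. Independence and $\mathrm{pr}(G\le\gamma)\ge1/2$ give
$$\bar f(x)\le2f_p(x+\gamma).$$

Let $\mathcal E_0:=\{G\le\gamma\}$, and let $\mathcal E_j:=\{2^{j-1}\gamma<G\le2^j\gamma\}$ for $j\ge1$. By (7),
$$\mathrm{pr}(\mathcal B\cap\mathcal E_j)\le\min(\eta,16^{-j})\le\eta^{1/4}8^{-j}.$$
Using independence again,
$$\begin{aligned}\mathrm{pr}\{O_p,\ D_{\mathcal R}(p)\le h,\ \mathcal B\}&\le\sum_{j\ge0}\mathrm{pr}(\mathcal B\cap\mathcal E_j)\,\bar f(h+2^j\gamma)\\&\le2\eta^{1/4}\sum_{j\ge0}8^{-j}f_p(3\cdot2^j\gamma).\end{aligned}\tag{8}$$

**Step 4: absorption.** The numbers $\eta$ and $\gamma$ do not depend on $p$. At most $4HL$ cells of $\mathcal R$ are not interior. Sum (6) and (8) over the interior cells. Lemma 2 and the bound $\mathcal N(3\cdot2^j\gamma)\le9\cdot4^j\gamma^2\Phi$ give
$$\mathcal N(h)\le4HL+18KHL+36\,\eta^{1/4}\gamma^2\Phi .$$

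By (5), $\gamma^2\le968\lambda K^4h^2\le968\lambda^5h^2$. Since $\eta$ decays exponentially in $\lambda$, we can choose $C_0$ so that $36\cdot968\,\lambda^5\eta^{1/4}\le1/2$ whenever $\lambda\ge C_0$. Then
$$\mathcal N(h)/h^2\le44C_0K^4\rho^{-1}L+\Phi/2 .$$
Taking the supremum over $h\ge\lambda$ gives $\Phi\le88C_0K^4\rho^{-1}L$. Finally, if $K\le h<\lambda$, then $\mathcal N(h)\le\mathcal N(\lambda)\le C_0^2\Phi h^2$. ∎

Density bounds of the next kind are known (Dümbgen et al., 2021). We include a short proof of the form that we need.

**Lemma 4 (Sampling without replacement).** *Treat a uniformly random subset of $m_1$ out of $m$ units, where $0<m_1<m$. Any assignment pattern on $k\ge1$ specified units has probability at most $\{1-(k-1)/m\}^{-1}$ times its probability under independent assignment with propensity $m_1/m$.*

*Proof.* Put $m_0:=m-m_1$. For a feasible pattern with $k_w$ units in arm $w$, the ratio of the two probabilities is
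$$\frac{\prod_{t=0}^{k_1-1}(1-t/m_1)\ \prod_{t=0}^{k_0-1}(1-t/m_0)}{\prod_{t=0}^{k-1}(1-t/m)}.$$
Sort the $k$ fractions $t/m_w$ in the numerator as $x_0\le\dots\le x_{k-1}$. For any $x\ge0$, at most $xm+2$ of them are at most $x$. Hence $x_t\ge(t-1)/m$, and the numerator is at most $\prod_{t=0}^{k-2}(1-t/m)$. ∎

### B.3 The proof of Proposition 1

We use Proposition 2, which is proved in Appendix B.4. Consider the round with side $\ell$, and put $\kappa:=2K\ell$. For every cell $q$ of a box $Q$,
$$q\preceq p_Q,\qquad s(p_Q)\le s(q)\le s(p_Q)+\kappa,\qquad |s(p_Q)-\kappa z(Q)|<\kappa.\tag{9}$$

**Correctness.** Suppose $Q'$ causes $Q$ to be deleted. Every $q\in Q$ has $p_{Q'}\succ q$ and
$$s(q)<\kappa\{z(Q)+2\}<s(p_{Q'}).$$
So no cell of deficit zero is ever deleted. By Lemma 1, step 3 returns $\hat\theta^L$.

**Number of survivors.** Let $Q$ survive step 1, and let $q^*$ maximize $s$ over $\{q:q\succeq p_Q\}$. Then $q^*$ has deficit zero, so it lies in a listed box $Q'$. Since $p_{Q'}\succeq q^*\succeq p_Q$, survival forces $z(Q')\le z(Q)+2$. By (9),
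$$s(q^*)<\kappa\{z(Q)+4\}<s(p_Q)+5\kappa .$$
Thus $D(p_Q)\le5\kappa$.

Write $p_Q=(j,k)$. Apart from at most $3(n+1)$ boxes, we have $j\ge\ell$ and $k\le n_1-\ell$. For such a box, consider the $\ell^2$ cells $(j-x,k+y)$ with $0\le x,y<\ell$. Each is at least $p_Q$ in the order and has score at least $s(p_Q)-\kappa$, so its deficit is at most $6\kappa$. Different boxes give disjoint sets of cells, because these corners lie on a lattice of spacing $\ell$.

The number of survivors is therefore at most
$$3(n+1)+\ell^{-2}\,\#\{p:D(p)\le12K\ell\}.$$
By Proposition 2, its expectation is at most $C\rho^{-7}Sn$.

**Cost.** In each round, one scan tabulates all $\lfloor A_j/\kappa\rfloor$ and $\lfloor B_k/\kappa\rfloor$ in time $O(n)$. Heights are integers in $[-n,n]$. Record the $\succ$-largest listed corner at each height, and take running maxima from the top height downward. Each box can then be tested in constant time.

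A round thus takes time proportional to $n$ plus the length of the list. After the first round, that length is at most four times the previous number of survivors. There are $O(\log n)$ rounds.

The initial sort takes time $O(n\log n)$. The final sort takes time $O(\log n)$ per remaining cell, since there are at most $(n+1)^2$ cells. Summing gives the bound on the running time. The number of jumps is at most the number of remaining cells. ∎

### B.4 The proof of Proposition 2

By Appendix A.2, it suffices to count the cells of the full grid that have an observed column and deficit at most $h$. Under Assumption 2(a), apply Lemma 3 to the full grid with $K=1/\rho$.

Now take Assumption 2(b). Let stratum $\sigma$ have $m_\sigma$ units, where $m_\sigma\ge2$ by overlap. Give each of its units mass $1/m_\sigma$, so that the total mass is $S$. Rows and columns inherit the mass of their unit. Row $0$ and column $n+1$ have mass zero.

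Cut the rows into intervals greedily. Start each interval with the next unused row, and extend it for as long as its mass stays at most $1/4$. Each interval is a single row or has mass at most $1/4$. Two consecutive intervals have total mass above $1/4$, so there are at most $8S$ intervals. Cut the columns in the same way. The resulting rectangles partition the full grid, and their values of $L$ sum to at most $16S(n+1)$.

Fix one rectangle $\mathcal R$. For $p\in\mathcal R$ we have $D_{\mathcal R}(p)\le D(p)$. The event $\{O_p,\ D_{\mathcal R}(p)\le h\}$ depends only on the units whose row or column is among those of $\mathcal R$. Let $k_\sigma$ of these units belong to stratum $\sigma$. Then
$$\sum_\sigma (k_\sigma-1)_+/m_\sigma\le1/2 .$$
Indeed, this is immediate if both intervals have mass at most $1/4$. Otherwise one interval consists of a single unit, which is offset by the $-1$. The sum is then at most the mass of the other interval, which is at most $1/2$.

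By Lemma 4 and independence across strata, the joint law of these assignments is at most twice their law under independent assignment with the same propensities. Lemma 3 therefore bounds the expected count in $\mathcal R$ by $2C\rho^{-5}Lh^2$. Summing over the rectangles completes the proof. ∎

### B.5 The proof of Proposition 3

**Case 1.** If every $Y_i(0)$ is zero, then $\hat\theta^L=1-\hat F_1$. Its ordered jumps are the sorted treated outcomes.

**Case 2.** Take $a_j=j/m$ for $1\le j\le m$ and $b_{k+1}=k/(m+1)$ for $0\le k\le m$. Cells with infinite contrast have score at most zero. Every other cell has
$$s(j,k)/n=j/m-k/(m+1)=-d(j,k).$$
By (2), each distinct positive score gives a jump.

The scores of these cells are distinct, because $j(m+1)-km$ determines $j$ modulo $m$, hence $j$, and then $k$. They are positive when $k\le j$. So there are at least $m(m+3)/2\ge(2m+1)^2/8$ jumps.

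**Case 3.** Let the strata be consecutive blocks of $b:=n/S$ labels, and put
$$Y_i(0)=Y_i(1)=\lceil iM/n\rceil .$$
Among the labels $i\le t$, the number in either arm differs from $t/2$ only through one incomplete stratum. By Hoeffding's inequality and a union bound over $t$, all these differences are at most $(b\log n)^{1/2}$ with probability at least $1-2/n$.

Work on this event. For $w=0,1$ and $k=0,\dots,M$,
$$|\hat F_w(k)-k/M|\le\frac{2(b\log n)^{1/2}+1}{n}\le\frac{3}{13M}<\frac1{4M}.$$
In particular, each value $1,\dots,M$ occurs in both arms. For integers $1\le x,y\le M$, the quantity $\hat F_0(y)-\hat F_1(x-)$ differs from $(y-x+1)/M$ by less than $1/(2M)$. Cells with infinite contrast have score at most zero. Hence, for every contrast and every $k=0,\dots,M-1$,
$$\hat\theta^L(\delta)>\frac{k+1/2}{M}\iff g(x,y)>\delta\ \text{ for some }x,y\in\{1,\dots,M\}\text{ with }y-x\ge k.\tag{10}$$

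For (i), take $g_0(y_1,y_0):=\lceil y_1\rceil-\lceil y_0\rceil$. For integers $1\le x\le y\le M$, let $g_{xy}$ equal $g_0+1/2$ on the square $(x-1,x]\times(y-1,y]$, and equal $g_0$ elsewhere. Each $g_{xy}$ is a contrast.

Apply (10) with $k=y-x$ and $\delta=x-y+1/4$. It shows that $g_0$ and $g_{xy}$ give different curves. A correct algorithm run on $g_0$ must therefore evaluate it in each of these $M(M+1)/2$ disjoint squares.

For (ii), add the same large multiple of the index to both sequences. This makes them strictly increasing and changes their convolution by known amounts. In the construction above, relabel the treated outcome $x$ as $\beta_x$ and the control outcome $y$ as $-\alpha_{M+1-y}$. Both relabelings preserve order, so (10) gives, for the difference contrast,
$$\sup\left\{\delta:\hat\theta^L(\delta)>\frac{k+1/2}{M}\right\}=\max_{x+j\le M+1-k}(\beta_x+\alpha_j)=\max_{x+j=M+1-k}(\beta_x+\alpha_j).$$
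As $k$ runs over $0,\dots,M-1$, these are the required values. ∎

### B.6 The proof of Corollary 1

Draw all $2n$ potential outcomes independently, with $Y_i(w)$ following the distribution of arm $w$. Treat $n_1$ units by complete randomization. The observed arms then have the joint law of the two given samples. Apply Proposition 1 conditionally on the potential outcomes, and take expectations. ∎
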